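\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\title{The limit of the Kennedy--O'Hagan calibration:\\
an elementary proof without interpolation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuo and Wu showed that, for noise-free data, the likelihood version of the
Kennedy--O'Hagan calibration converges to the parameter whose discrepancy has the
smallest native norm. Their proof depends on superconvergence estimates for kernel
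interpolation. We prove the theorem by completing a square and moving each point of the
domain to its nearest design point. No interpolator is used, and the kernel only has to
be continuous. When the discrepancy is continuous, the same device also removes their
assumption of an integral representation. An example shows that a separation condition,
used tacitly in the original proof, cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computer model of a physical system usually has inputs whose values no experiment can
measure. Calibration chooses these values by comparing the model with physical data. The
standard statistical method is due to Kennedy and O'Hagan \cite{KO}, abbreviated KO
below, who describe the discrepancy between model and system by a Gaussian process.

Tuo and Wu \cite{TW} determined what this method estimates. Their key result, Theorem 4.2
in the arXiv version, says that the maximum likelihood estimator tends to the minimizer of
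the \textit{native norm} of the discrepancy. In general this is not the minimizer of the
$L_2$ norm, and so the method is $L_2$-inconsistent. Noisy observations were later treated
in \cite{TWW}, again through improved convergence rates for kernel methods; see also
\cite{ZW}.

The proof in \cite{TW}, the only one we know for the noise-free theorem, quotes an $O(h)$
bound on the native norm of the interpolation error, where $h$ is the fill distance. That
bound carries the difficulty. It is obtained by constructing local polynomial
reproductions on scattered points, inserting them in a Taylor expansion to estimate the
power function, and applying Schaback's doubling argument; see
\cite[Chapters 3 and 11]{Wendland} and \cite{Schaback}.

The \textit{purpose} of this paper is to show that none of these three steps is needed.
The likelihood criterion is the maximum of a quadratic function of a weight vector, so any
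choice of weights bounds it from below, and the weights of a Riemann sum are good enough.
The only result we take from Hilbert space theory is the Riesz representation theorem.
Earlier uses of the ideas involved are credited in Section \ref{sec:discussion}.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:calibration} recalls the
estimator and the statement in \cite{TW}. Theorem \ref{th:main} in Section
\ref{sec:source} is that theorem, under weaker assumptions on the kernel. Theorem
\ref{th:cont} in Section \ref{sec:cont} is an extension, which is not needed for Theorem
\ref{th:main}. Section \ref{sec:discussion} contains remarks. Appendix \ref{app:rkhs}
proves the two facts about native spaces that we use, and Appendix \ref{app:proofs} proves
the theorems.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ be compact, and write $|\cdot|$ for the Euclidean norm. Throughout,
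$\Phi$ is a continuous, symmetric and positive definite function on $\Omega\times\Omega$.
Thus $\bPhi_X=(\Phi(x_i,x_j))_{ij}$ is a positive definite matrix for each set
$X=\{x_1,\ldots,x_m\}\subset\Omega$ of distinct points.

The \textit{native space} $\N=\N_\Phi(\Omega)$ is the Hilbert space of functions on
$\Omega$ in which the functions $\Phi(\cdot,x)$ span a dense subspace and
\begin{equation}\label{reproducing}
\langle g,\Phi(\cdot,x)\rangle_\N=g(x),\qquad g\in\N,\ x\in\Omega.
\end{equation}
By \eqref{reproducing} and the continuity of $\Phi$, its elements are continuous. We set
$\|f\|_\N=\infty$ if $f\notin\N$.

For any function $f$ on $\Omega$, let $f(X)=(f(x_1),\ldots,f(x_m))^\T$ and
$Q(X,f)=f(X)^\T\bPhi_X^{-1}f(X)$. Completing the square gives
\begin{equation}\label{max}
Q(X,f)=\max_{a\in\R^m}\bigl\{2a^\T f(X)-a^\T\bPhi_Xa\bigr\}.
\end{equation}

A \textit{design} is a finite set $\D\subset\Omega$, and its \textit{fill distance} is
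$h(\D)=\max_{x\in\Omega}\min_{x_i\in\D}|x-x_i|$. Sequences of designs need not be nested.
We measure the continuity of the kernel by
\[
\omega(h)=\sup_{|s-s'|\le h,\ |t-t'|\le h}
\bigl|\Phi(s,t)-\Phi(s',t)-\Phi(s,t')+\Phi(s',t')\bigr|.
\]
Since $\Phi$ is uniformly continuous, $\omega(h)\to0$ as $h\to0$.

\section{Calibration Problem}\label{sec:calibration}

Let $y^p(x)$ be the physical response and $y^s(x,\theta)$ the computer output, where
$\theta$ ranges over a compact set $\Theta\subset\R^q$. Their difference is the discrepancy
\[
\epsilon_\theta(x)=\epsilon(x,\theta)=y^p(x)-y^s(x,\theta).
\]
As in \cite{TW}, the function $y^s$ is known and $y^p$ is observed without error on a
design $\D$. The discrepancy is modeled as a centered Gaussian process with covariance
$\sigma^2\Phi$. Maximum likelihood then yields the \textit{KO calibration}
\begin{equation}\label{KO}
\hat\theta(\D)\in\operatorname*{argmin}_{\theta\in\Theta}Q(\D,\epsilon_\theta).
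\end{equation}
Any minimizer may be chosen. Following \cite{TW} we assume that one exists, which is
automatic if each $y^s(x,\cdot)$ is continuous.

The hypotheses of \cite[Theorem 4.2]{TW} are that $\Omega$ is convex, that $\Phi$ is twice
continuously differentiable, that
\begin{equation}\label{source}
\epsilon_\theta(x)=\int_\Omega\Phi(x,t)v_\theta(t)\,dt,\qquad x\in\Omega,\ \theta\in\Theta,
\end{equation}
with $\sup_\theta\|v_\theta\|_{L_2(\Omega)}<\infty$, and that $\|\epsilon_\theta\|_\N$ has a
unique minimizer $\theta'$. The conclusion is that $\hat\theta(\D_n)\to\theta'$ whenever
$h(\D_n)\to0$.

The proof there infers convergence of the minimizers from uniform convergence of the
criteria. This inference requires the following familiar condition
\cite[Theorem 5.7]{vdV}, which is left unstated.

\begin{definition}
The minimizer $\theta'$ is \textit{well separated} if, for every $r>0$,
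\[
\inf\{\|\epsilon_\theta\|_\N:\theta\in\Theta,\ |\theta-\theta'|\ge r\}
>\|\epsilon_{\theta'}\|_\N .
\]
\end{definition}

We shall see that the condition follows from the listed hypotheses whenever the computer
output is continuous in $\theta$, and that without it the conclusion can be false.

\section{The Limit of the KO Calibration}\label{sec:limit}

\subsection{Discrepancies with an Integral Representation}\label{sec:source}

\begin{theorem}\label{th:main}
Suppose that \eqref{source} holds with
$V:=\sup_\theta\|v_\theta\|_{L_1(\Omega)}<\infty$, and that $\theta'$ is the unique
minimizer of $\|\epsilon_\theta\|_\N$. Then every design $\D$ satisfies
\begin{equation}\label{excess}
0\le\|\epsilon_{\hat\theta(\D)}\|_\N^2-\|\epsilon_{\theta'}\|_\N^2\le V^2\omega(h(\D)).
\end{equation}
If $h(\D_n)\to0$, then $\hat\theta(\D_n)\to\theta'$, provided that $\theta'$ is well
separated. This proviso holds automatically if $y^s(x,\cdot)$ is continuous for each $x$.
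\end{theorem}

As $\Omega$ is bounded, the $L_2$ bound assumed in \cite{TW} implies $V<\infty$. Hence
Theorem \ref{th:main} contains their theorem, with its tacit condition made explicit.
Convexity and differentiability are not used. If they are assumed, then integrating the
mixed second derivative of $\Phi$ along the segments $[s',s]$ and $[t',t]$ gives
$\omega(h)=O(h^2)$, so the order of the estimate in the original proof is retained.

The proviso cannot be dropped. The reason is that the other hypotheses survive any
relabeling of the parameter values, while the conclusion does not.

\begin{example}\label{ex:sep}
Take $\Omega=[0,1]$, $\Theta=[-1,1]$, $\Phi(s,t)=e^{-(s-t)^2}$, and any designs with
$h(\D_n)\to0$. Let $f=\int_0^1\Phi(\cdot,t)\,dt$, and let
$g_n=\sum_{x_i\in\D_n}c_i\Phi(\cdot,x_i)$ with $c=\bPhi_{\D_n}^{-1}f(\D_n)\neq0$. The
functions $f$ and $g_n$ are linearly independent. Indeed, a linear relation would extend
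to $\R$ by analyticity, and Fourier transformation would turn it into a linear relation
between Lebesgue measure on $[0,1]$ and a nonzero finitely supported measure.

It follows that each equation $\int wg_n=0$ defines a proper closed subspace of
$\{w\in L_2(\Omega):\int wf=0\}$. By Baire's theorem, some $w\in L_2(\Omega)$ has
$\int wf=0$ and $\int wg_n\ne0$ for all $n$. Put $u=\int_0^1\Phi(\cdot,t)w(t)\,dt$ and
$\epsilon_\theta=f+\theta u$. By Proposition \ref{prop:integral},
$\langle u,f\rangle_\N=0$, so $\theta'=0$. The criterion $Q(\D_n,\epsilon_\theta)$ is a
strictly convex quadratic in $\theta$, with slope $2c^\T u(\D_n)=2\int wg_n\ne0$ at the
origin. Its unique minimizer $\hat\theta(\D_n)$ is therefore nonzero, and it tends to $0$
by Theorem \ref{th:main}.

Now interchange $\epsilon_0$ and $\epsilon_1$. All hypotheses listed in \cite{TW} still
hold, this time with $\theta'=1$. For large $n$ the estimator lies outside $\{0,1\}$ and
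is unaffected by the interchange. So it still tends to $0$.
\end{example}

\subsection{Continuous Discrepancies}\label{sec:cont}

Assumption \eqref{source} is restrictive and hard to verify. For a continuous discrepancy
it is superfluous.

\begin{theorem}\label{th:cont}
Suppose that $\epsilon$ is continuous on $\Omega\times\Theta$, and that
$\|\epsilon_\theta\|_\N$ has a unique minimizer $\theta'$, with
$\|\epsilon_{\theta'}\|_\N<\infty$. If $h(\D_n)\to0$, then $\hat\theta(\D_n)\to\theta'$.
\end{theorem}

Here $\epsilon_\theta$ may lie outside $\N$ for $\theta\ne\theta'$. The theorem gives a
second, independent proof of the result of \cite{TW} for a computer output that is
continuous in $\theta$. In that case $\epsilon$ is jointly continuous, because
\eqref{source} implies
$|\epsilon_\theta(x)-\epsilon_\theta(x')|\le V\max_t|\Phi(x,t)-\Phi(x',t)|$ for all
$\theta$.

\begin{example}
Take $\Omega=\Theta=[0,1]$, $\Phi(s,t)=e^{-(s-t)^2}$ and
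$\epsilon_\theta=\Phi(\cdot,0)-\theta\,\Phi(\cdot,1)$. The Fourier argument of Example
\ref{ex:sep} shows that \eqref{source} fails. Since
$\|\epsilon_\theta\|_\N^2=1-2\theta/e+\theta^2$, Theorem \ref{th:cont} gives
$\hat\theta(\D_n)\to1/e\approx0.37$. The minimizer of the $L_2$ norm is
\[
\theta^*=e^{-1/2}\int_{-1/2}^{1/2}e^{-2t^2}dt\Big/\int_0^1e^{-2t^2}dt\approx0.87 ,
\]
so the KO calibration is $L_2$-inconsistent in this problem.
\end{example}

\section{Further Discussions and Remarks}\label{sec:discussion}

The limit $\theta'$ was discovered in \cite{TW}, and the last step in our proof of Theorem
\ref{th:main}, from criteria to minimizers, is the standard one used there. The
simplification lies in bounding the criterion directly through \eqref{max}.

The ingredients are classical. The gap $\|f\|_\N^2-Q(\D,f)$ for functions of the form
\eqref{source} was studied by Sacks and Ylvisaker \cite{SY} in regression design. It is
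the squared worst-case error of an optimally weighted quadrature rule, and bounding such
an error by that of a simpler rule is common in kernel quadrature \cite{Briol}. The
description of the native norm by finite quadratic forms goes back to Parzen
\cite{Parzen}. Moving centers to nearby design points is a known way to prove convergence
of kernel interpolation for one fixed function \cite[Chapter 8]{Iske}. The proof of
Theorem \ref{th:cont} follows the pattern of $\Gamma$-convergence \cite{DalMaso}. Related
compactness arguments are used for kernel collocation in \cite{CHOS,BEH}, and the
monotonicity of quadratic forms along increasing designs is used for other estimation
problems in \cite{Bolin,DW}. We have not found these ideas applied to the KO limit.

This paper concerns the limit theorem only. The separate results of \cite{TW} on
higher-order rates, rescaled kernels and the $L_2$ calibration are not reproved here.

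\appendix
\section{Reproducing Kernel Hilbert Spaces}\label{app:rkhs}

Both propositions are known; compare \cite[Chapter 10]{Wendland}. Theorem \ref{th:main}
uses only Proposition \ref{prop:integral} and the inequality $Q(X,f)\le\|f\|_\N^2$.

\begin{proposition}\label{prop:integral}
Let $v\in L_1(\Omega)$ and $f=\int_\Omega\Phi(\cdot,t)v(t)\,dt$. Then $f\in\N$, and
$\langle f,g\rangle_\N=\int_\Omega vg$ for all $g\in\N$.
\end{proposition}

\begin{proof}
The functional $g\mapsto\int_\Omega vg$ is bounded on $\N$, since
$|g(t)|\le\Phi(t,t)^{1/2}\|g\|_\N$. By \eqref{reproducing}, its Riesz representer takes
the value $\int_\Omega v(t)\Phi(t,x)\,dt=f(x)$ at $x$.
\end{proof}

\begin{proposition}\label{prop:sup}
Every function $f$ on $\Omega$ satisfies $\sup_XQ(X,f)=\|f\|_\N^2$, where $X$ runs over
the finite subsets of $\Omega$.
\end{proposition}

\begin{proof}
Write $g=\sum_ia_i\Phi(\cdot,x_i)$. If $f\in\N$, then \eqref{reproducing} shows that the
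expression maximized in \eqref{max} equals $\|f\|_\N^2-\|f-g\|_\N^2$. This gives
$Q(X,f)\le\|f\|_\N^2$, and equality for the supremum because such $g$ are dense.

It remains to show that a finite supremum $M$ forces $f\in\N$. By the Cauchy--Schwarz
inequality, $(a^\T f(X))^2\le Q(X,f)\,a^\T\bPhi_Xa\le M\|g\|_\N^2$. Hence
$g\mapsto a^\T f(X)$ extends to a bounded linear functional on $\N$. By
\eqref{reproducing}, its Riesz representer is $f$.
\end{proof}

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:main}}

Fix $\theta$, and write $f=\epsilon_\theta$ and $v=v_\theta$. For $s\in\Omega$ let
$\bar s$ be the point of $\D$ nearest to $s$, with ties going to the smallest index. Take
the weights $a_i=\int_{\{s:\,\bar s=x_i\}}v(s)\,ds$. Then Proposition
\ref{prop:integral}, equation \eqref{source} and the definition of $a$ give, respectively,
\begin{align*}
\|f\|_\N^2&=\iint\Phi(s,t)\,v(s)v(t)\,ds\,dt,\\
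a^\T f(\D)&=\iint\Phi(\bar s,t)\,v(s)v(t)\,ds\,dt,\\
a^\T\bPhi_\D a&=\iint\Phi(\bar s,\bar t)\,v(s)v(t)\,ds\,dt .
\end{align*}
Insert these weights in \eqref{max} and use the symmetry of $\Phi$ to obtain
\begin{equation}\label{gap}
\begin{split}
0\le\|f\|_\N^2-Q(\D,f)
&\le\iint\bigl\{\Phi(s,t)-\Phi(\bar s,t)-\Phi(s,\bar t)+\Phi(\bar s,\bar t)\bigr\}
v(s)v(t)\,ds\,dt\\
&\le V^2\omega(h(\D)),
\end{split}
\end{equation}
where the first inequality is from Proposition \ref{prop:sup}, and the last holds because
no point is moved farther than $h(\D)$. By \eqref{gap} and \eqref{KO},
\[
\|\epsilon_{\hat\theta(\D)}\|_\N^2-V^2\omega(h(\D))
\le Q(\D,\epsilon_{\hat\theta(\D)})\le Q(\D,\epsilon_{\theta'})
\le\|\epsilon_{\theta'}\|_\N^2 .
\]
Together with the minimality of $\theta'$, this is \eqref{excess}. As
$\omega(h(\D_n))\to0$, separation yields $\hat\theta(\D_n)\to\theta'$.

Finally, suppose that each $y^s(x,\cdot)$ is continuous. Then so is
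$\theta\mapsto Q(\D_n,\epsilon_\theta)$, and so is $\theta\mapsto\|\epsilon_\theta\|_\N^2$,
its uniform limit by \eqref{gap}. The unique minimizer of a continuous function on a
compact set is well separated. \hfill$\square$

\subsection{Proof of Theorem \ref{th:cont}}

Write $\theta_n=\hat\theta(\D_n)$. Since $\Theta$ is compact, it is enough to show that
the limit $\tau$ of any convergent subsequence is $\theta'$. We work along such a
subsequence.

Fix a finite set $X\subset\Omega$, and form $X_n\subset\D_n$ by moving each point of $X$ to
its nearest point in $\D_n$. The moved points converge to the original ones, so they are
distinct for large $n$. By continuity, $\bPhi_{X_n}^{-1}\to\bPhi_X^{-1}$ and
$\epsilon_{\theta_n}(X_n)\to\epsilon_\tau(X)$. Hence
\[
Q(X,\epsilon_\tau)=\lim Q(X_n,\epsilon_{\theta_n})
\le\liminf Q(\D_n,\epsilon_{\theta_n})
\le\liminf Q(\D_n,\epsilon_{\theta'})
\le\|\epsilon_{\theta'}\|_\N^2 ,
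\]
where the first inequality follows from \eqref{max} by giving zero weight to
$\D_n\setminus X_n$, the second from \eqref{KO}, and the third from Proposition
\ref{prop:sup}. Taking the supremum over $X$, Proposition \ref{prop:sup} gives
$\|\epsilon_\tau\|_\N\le\|\epsilon_{\theta'}\|_\N$. By uniqueness, $\tau=\theta'$.
\hfill$\square$

\end{document}
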